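# LP-based pivoting for higher-order correlation clustering with low-rank weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hypergraph correlation clustering asks for a partition of a signed, weighted hypergraph that minimizes the weight of disagreements. Fukunaga rounded a linear programming relaxation of this problem within a factor $O(k\log n)$, where $n$ is the number of nodes and $k$ bounds the size of negative hyperedges. By a different argument, he obtained $O(r)$ for complete $r$-partite hypergraphs with uniform weights. We show that both bounds are cases of one theorem. For arbitrary labels, a single pivoting algorithm achieves $O(k\log 2d)$, where $d$ is a rank parameter of the unsigned weights. This parameter is at most $n$ in general, at most $2m$ for a union of $m$ complete partite hypergraphs, and at most the rank of the weight matrix for a graph. The bound matches the worst-case integrality gap. The same algorithm achieves $O(r+\log\gamma)$ on complete $r$-partite hypergraphs with weights in $[1,\gamma]$. If unit-weight hyperedges are observed independently with probability $p$, it achieves $O(r+\log(1/p)+\log\log n)$ with high probability. Finally, given $d$, we obtain an $O(kr)$-approximation for hyperedges of size at most $r$ in time $d^{O(d)}$ times a polynomial.

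**Keywords** Correlation clustering · Coclustering · LP-rounding algorithm · Low-rank weights

## 1 Introduction

### 1.1 Problem formulation

An instance of hypergraph correlation clustering is an explicitly listed hypergraph $G=(V,E)$ with nonnegative rational weights $w(e)$, not all zero. The set $E$ is divided into positive hyperedges $E_+$ and negative hyperedges $E_-$. Each hyperedge has at least two nodes, and parallel hyperedges are allowed.

A *clustering* is a partition of $V$. It pays $w(e)$ for each positive hyperedge contained in no cluster and for each negative hyperedge contained in a cluster. We seek a clustering of minimum cost. We write $n=|V|$, $r$ for the largest size of a hyperedge, and $k$ for the largest size of a negative hyperedge, with $k=2$ if there is none.

Our guarantees depend on a parameter that ignores the labels. A *profile* is a nonnegative function on the subsets of $V$ of size at least two. The profile of an instance assigns to each set the total weight of the hyperedges on exactly that set. For a nonempty $f\subseteq V$ and a nonnegative vector $\mu\in\mathbb R^V$, the *fan* $(f,\mu)$ is the profile with value $\mu(v)$ on $f\cup\{v\}$ for each $v\notin f$, and value zero elsewhere.

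**Definition 1** The *dimension* of a profile $\omega$ is the least dimension of a subspace $\mathcal L\subseteq\mathbb R^V$ with the following property: for every node $a$, the restriction of $\omega$ to the sets containing $a$ is a sum of fans $(f,\mu)$ with $a\in f$ and $\mu\in\mathcal L$. The *weight dimension* $d$ of an instance is the dimension of its profile.

For a graph, $d$ is the least rank of the unsigned weight matrix over all nonnegative choices of its diagonal. For an $r$-partite hypergraph, $d$ is at most twice the real rank of the weight tensor. Section 3.2 gives more examples.

### 1.2 Motivation

Fukunaga (2019) proved two guarantees for one linear programming (LP) relaxation. Region growing gives $O(k\log n)$ for all instances. An exchange argument gives $O(r)$ in the *coclustering setting*, where the hyperedges are all the tuples in $V_1\times\dots\times V_r$, for a partition $V_1,\dots,V_r$ of $V$, and have unit weight.

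Every hyperedge is itself a complete partite hypergraph whose classes are singletons. Thus every instance is a weighted union of complete partite hypergraphs, which we call *relations*. The two guarantees treat the extremes of one relation and arbitrarily many. What is the right guarantee for $m$ relations?

This case is natural. A shop may have one table indexed by users, search words and goods, another by users and brands, and a third by goods and warehouses, and may want one clustering that fits them all. The exchange argument takes its pivots from one class of one relation and does not apply to such data. It also uses the presence of every tuple, and so does not cover missing entries.

### 1.3 Contributions

We show that the answer is logarithmic in $m$, and that a bound on the rank suffices in place of a decomposition into relations.

- A deterministic polynomial-time pivoting algorithm rounds the LP within $10k(2+\ln d)$ (Theorem 1). This gives $O(k\log 2m)$ for $m$ relations, and $O(\log 2d)$ for graphs whose weight matrix has rank $d$. The algorithm needs neither $d$ nor a decomposition.
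- The same algorithm achieves $O(r+\log\gamma)$ on complete $r$-partite hypergraphs with weights in $[1,\gamma]$ (Theorem 2). Fukunaga's theorems give $O(r\min\{\gamma,\log n\})$ here. The factor $O(r)$ therefore survives weights that vary by $2^{O(r)}$.
- If each tuple is observed independently with probability $p$ and has unit weight, the algorithm achieves $O(r+\log(1/p)+\log\log n)$ with high probability, for all labelings simultaneously (Theorem 3). The corresponding statement holds for the random graph $G(n,p)$.
- Given an integer $t\ge d$, a second algorithm achieves $100kr$ in time $t^{O(t)}$ times a polynomial (Theorem 4). For graphs, this factor is an absolute constant.

The worst-case integrality gap of the LP is $\Theta(k\log 2d)$ for all $k$ and $d$ (Theorem 5). Unless $\mathrm P=\mathrm{NP}$, a factor $\Omega(k)$ is unavoidable in polynomial time even when $d\le2$ (Theorem 6). Theorem 1 contains both of Fukunaga's bounds up to constant factors, although his constants are smaller in those two cases.

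The main idea is as follows. If no single node is a cheap cluster, then at every node the hyperedges that are short in the LP metric outweigh those of moderate length. Disjoint small balls inside a larger ball then define a diagonally dominant matrix, so there are at most $d$ of them. This limits the growth of the LP metric, and region growing loses $\log d$ in place of $\log n$.

### 1.4 Organization

Section 2 discusses earlier work. Section 3 presents the LP, the algorithm and a combinatorial parameter used in the analysis. Section 4 proves the main guarantee, and Sect. 5 applies it to coclustering. Section 6 gives the parameterized algorithm, Sect. 7 the lower bounds, and Sect. 8 some open questions.

## 2 Related work

### 2.1 Correlation clustering

Correlation clustering is due to Bansal et al. (2004). General graphs admit an $O(\log n)$-approximation (Charikar et al. 2005; Demaine et al. 2006). Constants much smaller than ours are known for complete graphs (Cao et al. 2024; García-Soriano and Schohn 2026), complete multipartite graphs (Chawla et al. 2015) and pseudometric weights (Fan et al. 2026).

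Three results between the complete and the general case are closest to ours.

- Jafarov et al. (2020) obtained $3+2\ln\gamma$ for complete graphs in which all weights are at least 1 and positive edges have weight at most $\gamma$. Theorem 2 shows that, for $r$-partite hypergraphs, the losses due to $r$ and $\gamma$ add.
- Rao et al. (2026) fixed a labeling of the complete graph and then sampled its edges. For constant $p$, they obtained $O(\log\log n)$ if the complete instance has a polylogarithmic optimum, or if the algorithm also sees the deleted edges. Theorem 3 needs neither assumption and allows the labels to depend on the sample.
- Zhou et al. (2025) gave a constant-factor approximation in time $2^{O(h^3)}\mathrm{poly}(n)$ for unweighted graphs that become complete after deleting $h$ nodes. Such graphs have $d\le 2h+1$, so Theorem 4 covers them in time $h^{O(h)}\mathrm{poly}(n)$.

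Veldt et al. (2017) studied instances whose *signed* matrix has low rank. That assumption restricts the labels, while ours does not. Our parameter is closer in spirit to the rank of the weights in weighted low-rank approximation (Razenshteyn et al. 2016).

### 2.2 Higher-order clustering and rounding techniques

Gleich et al. (2018) gave a $4(r-1)$-approximation for complete $r$-uniform hypergraphs. Li et al. (2018) studied this setting as well as mixtures of hyperedge sizes.

Several ingredients of our algorithms are known. We use region growing (Garg et al. 1996), the choice between a singleton and a ball (Charikar et al. 2005), and pivots that minimize a cost ratio (van Zuylen and Williamson 2009; Fukunaga 2019). That bounded covering numbers improve metric decompositions is familiar from doubling metrics (Gupta et al. 2003). Our contribution is to derive such a bound on the LP solution from the unsigned weights. Section 6 uses the round-or-cut method (Carr et al. 2000), with variables in the spirit of the cluster LP (Cao et al. 2024).

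## 3 Preliminaries

### 3.1 Notations

For $U\subseteq V$, the hypergraph $G[U]$ consists of $U$ and the hyperedges contained in it. A hyperedge *crosses* a set if it meets the set but is not contained in it. For $a\in B\subseteq V$, let $\deg(a,B)$ be the total weight of the hyperedges $e$ with $a\in e\subseteq B$, and let $\deg_+(a,B)$ be the weight of the positive ones among them. We write $\mathbf 1_B$ for the indicator vector of $B$, and $\mu(B)=\sum_{v\in B}\mu(v)$.

### 3.2 Weight dimension and isolated families

**Lemma 1** *The dimension of a sum of profiles is at most the sum of their dimensions. Moreover:*

1. *If the nodes have $m$ types, and the value on a set depends only on how many nodes of each type it contains, then the dimension is at most $m$. In particular, $d\le n$.*
2. *For an $r$-partite hypergraph, $d\le\rho_1+\rho_2$, where $\rho_j$ is the rank of the mode-$j$ flattening of the weight tensor. In particular, a weighted union of $m$ relations has $d\le2m$.*

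*Proof* For a sum of profiles, add the subspaces.

For the first item, let $\mathcal L$ consist of the vectors that are constant on each type. For each $f\ni a$, choose a nonnegative $\mu_f\in\mathcal L$ with $\mu_f(v)=\omega(f\cup\{v\})/|f|$ for all $v\notin f$. A set $X\ni a$ receives $\omega(X)/(|X|-1)$ from each of $|X|-1$ fans, as required.

For the second, let $\mathcal L$ be spanned by the fibers of modes 1 and 2, extended by zero to $V$. At a node outside $V_1$, form fans by fixing all coordinates except the first. At a node of $V_1$, fix all except the second. A single relation has $\rho_1=\rho_2=1$. □

The analysis uses the rank only through the following notion. Let $B_1,\dots,B_t$ be disjoint node sets with union $S$, and let $a_i\in B_i$. We call the family of pairs $(a_i,B_i)$ *isolated* if

$$\deg_+(a_i,B_i)>\deg(a_i,S)-\deg(a_i,B_i),\qquad i=1,\dots,t. \tag{1}$$

Let $\tau$ be the largest size of an isolated family, or 1 if there is no nonempty one. A subfamily of an isolated family is isolated. A family isolated in $G[U]$ is isolated in $G$.

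**Lemma 2** *Every instance has $\tau\le d$. More generally, let $\omega$ be a profile of dimension $d'\ge1$ and let $\gamma\ge1$. Suppose that, on every set $X$, the total weight is at least $\omega(X)$ and the positive weight is at most $\gamma\omega(X)$. Then $\tau\le(1+\gamma)d'$.*

*Proof* Take an isolated family of size $t$, and a subspace $\mathcal L$ for $\omega$ as in Definition 1. Let $\nu_i\in\mathcal L$ be the sum of the vectors $\mu$ over those fans $(f,\mu)$ in the decomposition at $a_i$ that satisfy $f\subseteq B_i$.

A set $X$ with $a_i\in X\subseteq B_i$ receives its whole value $\omega(X)$ from these fans, through coordinates in $B_i$. Hence $\gamma\nu_i(B_i)\ge\deg_+(a_i,B_i)$. For such a fan and $v\in S\setminus B_i$, the set $f\cup\{v\}$ contains $a_i$ and lies in $S$ but not in $B_i$. Hence $\nu_i(S\setminus B_i)\le\deg(a_i,S)-\deg(a_i,B_i)$. By (1),

$$\gamma\,\nu_i(B_i)>\nu_i(S\setminus B_i).$$

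Define the $t\times t$ matrix $P$ by $P_{ij}=\nu_i(B_j)/\nu_i(S)$. It is row-stochastic, and its diagonal entries exceed $1/(1+\gamma)$. Its rows lie in a linear image of $\mathcal L$, so its rank is at most $d'$. All its eigenvalues have modulus at most 1, and therefore

$$\frac{t}{1+\gamma}<\operatorname{tr}P\le\operatorname{rank}P\le d'.$$

For the first assertion, take the profile of the instance and $\gamma=1$. Then $P$ is strictly diagonally dominant, hence nonsingular, and $t\le d$. □

### 3.3 Overview of our algorithms

We use the relaxation of Fukunaga (2019). It has a variable $x_{uv}\in[0,1]$ for each unordered pair of nodes, with $x_{vv}=0$, and a variable $x_e\in[0,1]$ for each hyperedge. Each negative hyperedge comes with an arbitrary ordering of its nodes. Put $\ell(e)=w(e)x_e$ for $e\in E_+$ and $\ell(e)=w(e)(1-x_e)$ for $e\in E_-$. The LP is

$$\begin{aligned}
\text{minimize}\quad&\textstyle\sum_{e\in E}\ell(e)\\
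\text{subject to}\quad&x_{uv}\le x_e&& (u,v\in e\in E_+),\\
&x_e\le\textstyle\sum_{i=1}^{s-1}x_{v_iv_{i+1}}&& (e=\{v_1,\dots,v_s\}\in E_-),\\
&x_{uv}\le x_{ua}+x_{av}&& (u,v,a\in V).
\end{aligned}\tag{2}$$

The *incidence vector* of a clustering is 0 on the pairs and hyperedges contained in a cluster, and 1 elsewhere. It is feasible, and its objective value is the cost of the clustering.

Both of our algorithms remove one cluster at a time from a set $U$, initially $V$. Within an iteration, only the hyperedges of $G[U]$ are considered. For $S\subseteq U$, define:

- $A(S)$, the weight of the positive hyperedges crossing $S$ plus that of the negative hyperedges contained in $S$;
- $L(S)$, the sum of $\ell(e)$ over the hyperedges meeting $S$.

The function $L$ is monotone and subadditive. We abbreviate $A(\{a\})$ and $L(\{a\})$ to $A(a)$ and $L(a)$. A *ball* is a set $B(v,\xi)=\{u\in U:x_{uv}\le\xi\}$ with $v\in U$ and $\xi\ge0$.

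**Lemma 3** *If each cluster $S$ satisfies $A(S)\le\alpha L(S)$ when it is removed, then the resulting clustering costs at most $\alpha\sum_{e\in E}\ell(e)$.*

*Proof* Consider the first cluster $S$ that meets a hyperedge $e$. The term $\ell(e)$ occurs in $L(S)$ and in no other iteration. The weight $w(e)$ occurs in $A(S)$ exactly when the final clustering pays for $e$. Sum over the iterations. □

In Algorithm 1 we take $0/0=0$, and $c/0=\infty$ for $c>0$.

> **Algorithm 1** Minimum-ratio pivoting
>
> **Input:** a hypergraph with labels and weights
>
> **Output:** a clustering $\mathcal C$
>
> 1. Compute an optimal solution $x$ of (2). Set $U\leftarrow V$ and $\mathcal C\leftarrow\emptyset$.
> 2. Among all singletons and all balls in $U$, choose a set $S$ minimizing $A(S)/L(S)$.
> 3. Add $S$ to $\mathcal C$ and remove it from $U$. If $U\ne\emptyset$, return to Step 2.

## 4 $O(k\log 2d)$-approximation for general hypergraphs

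Fix a feasible solution $x$ of (2), a nonempty set $U$, and a number $0<\delta<1/(2k)$. We use two facts.

**(F1)** A positive hyperedge that contains $a$ and is not contained in $B(a,\delta)$ has $x_e>\delta$, so $w(e)\le\ell(e)/\delta$. Consequently,

$$\deg_+(a,B(a,\delta))\ge A(a)-L(a)/\delta. \tag{3}$$

**(F2)** A negative hyperedge contained in a ball of radius $1/(2k)$ has $x_e\le(k-1)/k$, so $w(e)\le k\,\ell(e)$.

The next lemma shows that the metric is locally small whenever all singletons are expensive.

**Lemma 4** *Suppose that $A(a)>2L(a)/\delta$ for every $a\in U$. Then a ball of radius $1/(2k)-\delta$ contains at most $\tau$ nodes with pairwise distances greater than $2\delta$.*

*Proof* Let $a_1,\dots,a_t$ be such nodes, and put $B_i=B(a_i,\delta)$. These sets are disjoint, and their union $S$ lies in a ball of radius $1/(2k)$.

Consider a hyperedge $e$ with $a_i\in e\subseteq S$ and $e\not\subseteq B_i$. It satisfies $w(e)\le\ell(e)/\delta$, by (F1) if it is positive and by (F2) if it is negative. Thus the right-hand side of (1) is at most $L(a_i)/\delta$. By (3) and the hypothesis, the left-hand side exceeds $L(a_i)/\delta$. The family is isolated, so $t\le\tau$. □

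**Lemma 5** *Some singleton or ball $S$ satisfies $A(S)\le10k(2+\ln\tau)L(S)$.*

*Proof* Set $\delta=1/(10k)$. If some node has $A(a)\le20kL(a)$, we are done. Otherwise Lemma 4 applies to balls of radius $4\delta$. Taking a maximal subset with pairwise distances greater than $2\delta$ shows that each such ball is covered by at most $\tau$ balls of radius $2\delta$.

Choose $v\in U$ maximizing $M=L(B(v,2\delta))$. Subadditivity gives $L(B(v,4\delta))\le\tau M$. Let $C(\xi)$ be the weight of the positive hyperedges crossing $B(v,\xi)$, and put

$$F(\xi)=M+\int_{2\delta}^{\xi}C(s)\,ds,\qquad 2\delta\le\xi\le4\delta.$$

A positive hyperedge $e$ crosses $B(v,s)$ exactly when $\min_{u\in e}x_{uv}\le s<\max_{u\in e}x_{uv}$. This interval has length at most $x_e$. If it contains some $s\le\xi$, then $e$ meets $B(v,\xi)$. Hence

$$F(\xi)\le M+L(B(v,\xi))\le2L(B(v,\xi)),\qquad F(4\delta)\le(\tau+1)M.$$

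If $M=0$, then $C$ vanishes almost everywhere on $[2\delta,4\delta]$. If $M>0$, then

$$\int_{2\delta}^{4\delta}\frac{C(\xi)}{F(\xi)}\,d\xi=\ln\frac{F(4\delta)}{M}\le\ln(\tau+1).$$

In both cases, some $\xi\in[2\delta,4\delta]$ satisfies

$$C(\xi)\le\frac{\ln(\tau+1)}{2\delta}F(\xi)\le10k\ln(\tau+1)\,L(B(v,\xi)).$$

By (F2), the negative hyperedges inside $B(v,\xi)$ weigh at most $kL(B(v,\xi))$. Finally, $k+10k\ln(\tau+1)\le10k(2+\ln\tau)$. □

An iteration examines at most $n^2+n$ sets. Lemmas 2, 3 and 5 now give our main result.

**Theorem 1** *Algorithm 1 runs in polynomial time. Its output costs at most $10k(2+\ln\tau)$ times the optimal value of (2). In particular, its approximation factor is at most $10k(2+\ln d)$.*

By the second part of Lemma 2, exact low rank is unnecessary. If the weights lie between $\omega$ and $\gamma\omega$ for some profile $\omega$ of dimension $d'$, then the factor is $O(k\log(2\gamma d'))$. The algorithm need not know $\omega$.

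## 5 Coclustering with nonuniform weights or missing entries

Let $G$ be an $r$-partite hypergraph with classes $V_1,\dots,V_r$ and no parallel hyperedges. We bound $\tau$ directly. The bounds involve an $(r-1)$th root, which offsets the factor $k\le r$ in Theorem 1.

For an isolated family of size $t$ with union $S$, write $S_j=S\cap V_j$ and

$$\pi_i=\prod_{j:\,a_i\notin V_j}\frac{|B_i\cap V_j|}{|S_j|}.$$

Thus $\pi_i$ is the fraction of the tuples through $a_i$ in $S$ that lie in $B_i$.

**Lemma 6** *We have $|S_j|\ge t$ for every $j$, and $\pi_i\le(4/t)^{r-1}$ for at least $t/2$ indices $i$.*

*Proof* By (1), each $B_i$ contains a hyperedge, and so meets every class. This proves the first claim.

The $t$ numbers $\sum_j|B_i\cap V_j|/|S_j|$ add up to $r$, so at least half of them are at most $2r/t$. For those indices, the inequality of arithmetic and geometric means gives

$$\pi_i\le\left(\frac{2r}{(r-1)t}\right)^{r-1}\le\left(\frac4t\right)^{r-1}.\qquad\square$$

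**Theorem 2** *Let $G$ be complete $r$-partite. If all weights are at least 1 and positive hyperedges have weight at most $\gamma\ge1$, then the approximation factor of Algorithm 1 is at most $34r+20\ln(1+\gamma)$.*

*Proof* For an isolated family of size $t$, condition (1) implies $\gamma\pi_i>1-\pi_i$ for every $i$. Lemma 6 gives $(t/4)^{r-1}<1+\gamma$. Hence $\ln\tau\le\ln4+\ln(1+\gamma)/(r-1)$. Apply Theorem 1, using $k\le r\le2(r-1)$. □

**Theorem 3** *Start with a complete $r$-partite hypergraph, or a complete graph with $r=2$, on $n\ge3$ nodes. Keep each hyperedge independently with probability $p>0$, with unit weight. With probability at least $1-1/n$, Algorithm 1 has approximation factor $O(r+\log(1/p)+\log\log n)$ for every labeling of the resulting hypergraph.*

*Proof* We use the following consequence of (1), which does not involve the labels:

$$\deg(a_i,S)<2\deg(a_i,B_i). \tag{4}$$

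We also use the Chernoff bound: out of $m$ given hyperedges, fewer than $pm/2$ are kept with probability at most $\exp(-pm/8)$.

Consider first the $r$-partite case. A *box* is a product $Q$ of nonempty subsets of the $r$ classes. Let $\sigma(Q)$ be the sum of its side lengths, and call $Q$ *large* if $|Q|\ge24\sigma(Q)\ln n/p$. At most $n^\sigma$ boxes have $\sigma(Q)=\sigma$. Hence, except with probability at most $\sum_{\sigma\ge2}n^{\sigma}n^{-3\sigma}\le1/n$, every large box $Q$ keeps at least $p|Q|/2$ tuples.

Assume this event, and suppose that some labeling has an isolated family of size

$$t=\left\lceil4\left(\frac{48r^2\ln n}{p}\right)^{1/(r-1)}\right\rceil.$$

By Lemma 6, some class $V_j$ contains a set $Y$ of at least $t/(2r)$ nodes $a_i$ with $\pi_i\le(4/t)^{r-1}$. Let $Q$ be the box with side $Y$ in class $j$ and side $S_{j'}$ in every other class $j'$.

The longest side of $Q$ has length at least $\sigma(Q)/r$. The product of the other side lengths is at least $t^{r-1}/(2r)$. So $Q$ is large. However, summing (4) over $Y$ shows that $Q$ keeps fewer than $2(4/t)^{r-1}|Q|<p|Q|/2$ tuples, a contradiction. Thus $\tau<t$. Since $r\ln t=O(r+\log(1/p)+\log\log n)$, Theorem 1 gives the claim.

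For the complete graph, put $t=\lceil32\ln n/p\rceil$. Except with probability at most $\sum_{z\ge t}n^{2z}n^{-4z}\le1/n$, any disjoint sets $Y,Z$ with $|Y|=t\le|Z|$ are joined by at least $pt|Z|/2\ge2|Z|$ edges. Given an isolated family of size $t$, take $Y=\{a_1,\dots,a_t\}$ and $Z=S\setminus Y$. Each $B_i$ contains an edge, so $|Z|\ge t$. By (4), fewer than $2\sum_i(|B_i|-1)=2|Z|$ edges join $Y$ and $Z$. Hence again $\tau<t$, and Theorem 1 applies. □

## 6 $O(kr)$-approximation in fixed-parameter time

We now remove the dependence of the factor on $d$, at the expense of the running time. Suppose that an integer $t\ge\tau$ is given. For any feasible solution $x$ of (2) and any nonempty $U$, we will find one of two objects:

- a nonempty set $S\subseteq U$ with $A(S)\le100kr\,L(S)$;
- a linear inequality that holds for all incidence vectors of clusterings and is violated by $x$.

Set $\delta=1/(40k)$ and $R=8\delta=1/(5k)$. If some node has $A(a)\le200kL(a)$, take $S=\{a\}$. Assume from now on that there is no such node. Write $B_a=B(a,\delta)$ and $I_a=\deg_+(a,B_a)$. By (3), $I_a>4L(a)/\delta\ge0$.

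Let $N\subseteq U$ be a maximal set with pairwise distances greater than $2\delta$. Form a graph $H$ on $N$ by joining nodes at distance at most $2R$. Since $2R\le1/(2k)-\delta$, Lemma 4 shows that each closed neighborhood in $H$ has at most $t$ nodes.

Let $\mathcal T$ be the family of nonempty subsets of $N$ of size at most $t$ that induce connected subgraphs of $H$. Each is traced by a walk of $2t$ steps that may stay in place. Hence $|\mathcal T|\le nt^{2t}$, and $\mathcal T$ can be listed by enumerating these walks. Put

$$x(u,T)=\min_{a\in T}x_{ua},\qquad \mathcal T_u=\{T\in\mathcal T:x(u,T)\le R\}.$$

Keep all these sets fixed. For a vector $y$ with the same coordinates as $x$, and for $a\in N$, define the affine function

$$\lambda_a(y)=\sum_{e\in E_+:\ a\in e\subseteq B_a}w(e)y_e+\sum_{e\in E:\ a\in e\subseteq U,\ e\not\subseteq B_a}w(e)(1-y_e).$$

By (F1), $\lambda_a(x)\le L(a)/\delta<I_a/4$.

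Consider the following system in variables $0\le q_{T,v}\le z_T\le1$, where $T\in\mathcal T$ and $v\in U$. Hyperedges range over $G[U]$.

$$\sum_{T\ni a}z_T\ge1-\lambda_a(y)/I_a\qquad(a\in N), \tag{5}$$

$$\sum_{T\ni a}q_{T,v}\le y_{av}\qquad(a\in N,\ v\in U), \tag{6}$$

$$\sum_{T\in\mathcal T_u}(z_T-q_{T,u})\le1\qquad(u\in U), \tag{7}$$

$$\sum_{T\in\mathcal T_u}\max_{v\in e}(q_{T,v}-q_{T,u})\le y_e\qquad(u\in e\in E_+), \tag{8}$$

$$\sum_{T\in\mathcal T_u}\max\Big\{0,\ z_T-\sum_{v\in e}q_{T,v}\Big\}\le1-y_e\qquad(u\in e\in E_-). \tag{9}$$

Informally, $z_T$ says that $T$ represents a cluster, and $q_{T,v}$ says that $v$ lies outside that cluster. With an auxiliary variable for each maximum, this is a linear system.

**Lemma 7** *If $y$ is the incidence vector of a clustering, then (5)–(9) has a solution.*

*Proof* Restrict the clustering to $U$. Call $a\in N$ *settled* if $\lambda_a(y)<I_a$. If $C$ is the cluster of $a$, this condition says exactly that

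$$\deg_+(a,B_a\cap C)>\deg(a,C)-\deg(a,B_a\cap C).$$

The sets $B_a$ with $a\in N$ are disjoint. Hence the pairs $(a,B_a\cap C)$ for the settled nodes $a\in C$ form an isolated family, and $C$ has at most $t$ settled nodes.

Divide the settled nodes of each cluster into the connected components of the subgraph of $H$ that they induce. Call these components *groups*. Each group belongs to $\mathcal T$. Set $z_T=1$ if $T$ is a group, and $q_{T,v}=1$ if $T$ is a group and $v$ is outside its cluster. Set all other variables to zero.

Constraint (5) holds because a settled node lies in a group, while for any other node the right-hand side is nonpositive. Constraint (6) holds because a node lies in at most one group.

In (7)–(9), a term can be nonzero only if $T$ is a group in the cluster of $u$. At most one such group belongs to $\mathcal T_u$, since two of them would contain nodes adjacent in $H$. Its term is 1 in (7), $y_e$ in (8), and $1-y_e$ in (9). □

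**Lemma 8** *From a solution of (5)–(9) with $y=x$, one can find a nonempty $S\subseteq U$ with $A(S)\le36kr\,L(S)$ by examining at most $n|\mathcal T|$ sets.*

*Proof* Discard the sets $T$ with $z_T=0$. For the others, define

$$g_T(v)=x(v,T)+\frac{q_{T,v}}{z_T},\qquad S_{T,\theta}=\{v\in U:g_T(v)\le\theta\}.$$

Taking $v=a$ in (6) shows that $T\subseteq S_{T,\theta}$ for all $\theta\ge0$. Let $\theta$ be uniform in $[0,R]$, and for a set function $\phi$ write $\langle\phi\rangle=\sum_Tz_T\,\mathbb E[\phi(S_{T,\theta})]$.

We first bound $\langle L\rangle$ from below. For $v\in U$, maximality of $N$ gives a node $a\in N$ with $x_{av}\le2\delta=R/4$. By (5) and (6),

$$\sum_Tz_T\Pr[v\in S_{T,\theta}]\ge\sum_{T\ni a}z_T\left(1-\frac{g_T(v)}R\right)\ge\frac34\cdot\frac34-\frac14=\frac5{16}.$$

Applying this to one node of each hyperedge gives $\langle L\rangle\ge\frac5{16}L(U)$.

Next, let $e$ be negative and fix $u\in e$. If $e\subseteq S_{T,R}$, then $T\in\mathcal T_u$ and $\sum_{v\in e}q_{T,v}\le kRz_T=z_T/5$. By (9), the values $z_T$ of these sets add up to at most $\frac54(1-x_e)$. Thus $e$ contributes at most $\frac54\ell(e)$ to $\langle A\rangle$.

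Finally, let $e$ be positive. Assign each $T$ for which $e$ meets $S_{T,R}$ to a node $u\in e$ minimizing $g_T$. Then $T\in\mathcal T_u$ and $q_{T,u}\le Rz_T\le z_T/10$. Since $x(v,T)-x(u,T)\le x_e$ for all $v\in e$,

$$z_T\Pr[e\text{ crosses }S_{T,\theta}]\le\frac1R\left(\frac{10}9(z_T-q_{T,u})\,x_e+\max_{v\in e}(q_{T,v}-q_{T,u})\right).$$

By (7) and (8), the sum over the sets assigned to one node is at most $\frac{19}{9R}x_e\le11k\,x_e$. Thus $e$ contributes at most $11kr\,\ell(e)$.

Altogether, $\langle A\rangle\le11kr\,L(U)\le36kr\langle L\rangle$. Since $\sum_Tz_T>0$, one of the sets $S_{T,\theta}$ has the required property. □

**Theorem 4** *Given an instance and an integer $t\ge\tau$, for example any $t\ge d$, a $100kr$-approximate clustering can be computed deterministically in time $t^{O(t)}$ times a polynomial in the input size.*

*Proof* Scale the weights to integers, and let $\mathrm{OPT}$ be the optimal cost. For an integer $\beta\ge0$, let $K_\beta$ be the convex hull of the incidence vectors of the clusterings of cost at most $\beta$.

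We process a rational query point $x$ as follows. If $x$ violates a constraint of (2), or has objective value greater than $\beta$, return the violated inequality. Otherwise remove clusters one at a time, using cheap singletons and Lemma 8. If this exhausts $U$, the query *succeeds*, and by Lemma 3 the clustering costs at most $100kr\beta$.

The remaining possibility is that the system is infeasible at $y=x$ in some iteration. Write its linear form as $Dy+D'\zeta\le b$. By Farkas' lemma, some vertex $\eta$ of the polytope $\{\eta\ge0:\eta^\top D'=0,\ \sum_i\eta_i=1\}$ satisfies $\eta^\top Dx>\eta^\top b$. We find it by linear programming and return the inequality $\eta^\top Dy\le\eta^\top b$, which is valid for $K_\beta$ by Lemma 7. The system depends on $x$ only through the sets $U$, $N$, $B_a$, $\mathcal T$ and $\mathcal T_u$. The inequality therefore has encoding length $t^{O(t)}$ times a polynomial in the input size.

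Given a strong separation oracle for a $0/1$ polytope, the ellipsoid method finds a point of the polytope, or reports that it is empty, in oracle-polynomial time (Grötschel et al. 1988, Sect. 6.4). Run it on $K_\beta$ and stop at the first success. Until then, every answer is a correct answer of a separation oracle. If the method outputs a point of $K_\beta$, submit that point as a final query. This query must succeed, since the point violates no valid inequality.

Thus the procedure succeeds whenever $\beta\ge\mathrm{OPT}$. Regard $\beta=-1$ as a failure. Binary search up to the total weight finds a successful $\beta$ for which $\beta-1$ fails. Then $\beta\le\mathrm{OPT}$, which proves the theorem. □

## 7 Lower bounds

We first show that no rounding of (2) can improve the order of the bound in Theorem 1.

**Theorem 5** *For all $k\ge2$ and $d\ge1$, there is an instance of weight dimension at most $d$, with hyperedges of size at most $k$, on which (2) has integrality gap $\Omega(k\log2d)$ for some orderings of the negative hyperedges. If $d\ge4k^2$, there is an instance with this gap for all orderings.*

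*Proof* Suppose first that $d$ is below an absolute constant. Take $k$ nodes, with one positive and one negative hyperedge of unit weight, both equal to $V$. The weight dimension is 1, and every clustering costs 1. Setting all distances to $1/(k-1)$ gives LP value $1/(k-1)$ for any ordering.

For larger $d$, we adapt the expander example of Garg et al. (1996). Let $m$ be the largest even number not exceeding $d$. Take a 3-regular graph $X$ on $m$ nodes in which every set $Z$ with $|Z|\le m/2$ has $\Omega(|Z|)$ outgoing edges (see Hoory et al. 2006). Any partition of $X$ into parts of size at most $m/2$ cuts $\Omega(m)$ edges.

Put $h=\lfloor\frac14\log_2m\rfloor$, and call two nodes *far* if their distance in $X$ exceeds $h$. At most $4^h\le\sqrt m$ nodes lie within distance $h$ of a given node. Define the metric

$$\rho(s,s')=\frac1{k-1}\min\left\{1,\frac{\operatorname{dist}_X(s,s')}h\right\}.$$

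Replace each node $s$ by a class $V_s$ of $k$ nodes, and add the following hyperedges.

- Each pair inside a class is positive, with weight $m$.
- For each edge $ss'$ of $X$, each pair between $V_s$ and $V_{s'}$ is positive, with weight $1/k^2$.
- For each ordered far pair $(s,s')$, each set with $\lceil k/2\rceil$ nodes of $V_s$ and $\lfloor k/2\rfloor$ nodes of $V_{s'}$ is negative, with weight $m$. Its ordering alternates between the two classes.

The weight dimension is at most $m$ by Lemma 1. Give each pair of nodes the $\rho$-distance of their classes. Then every negative hyperedge may take $x_e=1$, and the LP value is at most $3m/(2h(k-1))$.

A clustering of cost less than $m$ keeps every class intact and separates all far classes. It therefore induces a partition of $X$ into parts of size at most $\sqrt m\le m/2$, and costs $\Omega(m)$. The gap is $\Omega(kh)=\Omega(k\log d)$.

If $d\ge4k^2$, then $m\ge4k^2$, and we use $X$ itself, with positive edges of unit weight. Make every set of $k$ pairwise far nodes a negative hyperedge of weight $m$. The metric $\rho$ gives the same LP bound for all orderings. Any set of more than $m/2\ge k\sqrt m$ nodes contains $k$ pairwise far nodes, which can be chosen greedily. So again every clustering costs $\Omega(m)$. □

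The linear dependence on $k$ is also necessary for algorithms that do not use the LP.

**Theorem 6** *For every fixed $k\ge5$ and $0<\varepsilon<1$, it is NP-hard to approximate the problem within $k-3-\varepsilon$, even with unit weights and $d\le2$.*

*Proof* For $j\ge3$, vertex cover in $j$-uniform hypergraphs is NP-hard to approximate within $j-1-\varepsilon$ (Dinur et al. 2005). Take an instance $(X,F)$ with $j=k-2$, and add two nodes $s,s'$. Make $\{s,s',v\}$ positive for each $v\in X$, and $f\cup\{s,s'\}$ negative for each $f\in F$. Every hyperedge contains both new nodes, so the span of $\mathbf 1_{\{s\}}$ and $\mathbf 1_{\{s'\}}$ shows that $d\le2$.

A vertex cover $Y$ gives a clustering of cost $|Y|$: make its nodes singletons and put all other nodes together. Conversely, a clustering that separates $s$ from $s'$ costs $|X|$, the size of the trivial cover. If $s$ and $s'$ share a cluster $C$, take $X\setminus C$ together with one node of each $f\in F$ contained in $C$. This is a vertex cover whose size is at most the cost of the clustering. □

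## 8 Conclusion

The worst-case integrality gap of Fukunaga's relaxation is $\Theta(k\log2d)$, where $d$ is the weight dimension, and one pivoting rule attains it without knowing $d$. The same rule extends the coclustering guarantee to nonuniform weights and randomly missing entries with additive logarithmic losses.

We leave two questions open. The first is whether the factor $O(kr)$ in Theorem 4 can be reduced to $O(r)$, which would be optimal for $k=r$ by Theorem 6 unless $\mathrm P=\mathrm{NP}$. The second is whether its running time can be made single-exponential in $d$.
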